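# Sharp bounds for the approximation of set-valued risk measures by robust expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a coherent risk measure whose values are lower closed convex subsets of $\mathbb R^d$, $d\ge2$, can be approximated by a set-valued robust expectation. Finitely additive probabilities are allowed. Errors are measured as fractions of the range of each component, so that $1$ is the trivial bound. If $L^\infty$ is infinite-dimensional, the worst-case error is exactly $1-1/d$. The constant is the same if one asks only for a single expectation that stays close to the risk measure, and this accuracy is already reached by objective-wise worst cases. We also find the exact constants for two objectives and for two states.

We then turn to risk minimization. For arbitrarily large $m$ we construct a coherent risk measure, a linear portfolio problem and $m$ of its strict minimal solutions, at most $12d^2$ of which are robust weakly efficient under any one ambiguity set.

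**AMS subject classification:** 91G70, 49J53, 90C29, 26E25

**Keywords:** set-valued risk measures, set-valued robustness, ambiguity sets, linear selections, sharp bounds

## 1 Introduction

Let a decision $\mathbf x\in\mathcal X\subseteq\mathbb R^k$ produce a bounded random vector $\psi(\mathbf x)$ of $d$ financial positions, with losses $\varphi(\mathbf x)=-\psi(\mathbf x)$. A decision maker equipped with a set-valued risk measure $\mathbf R$ faces the problem

$$\text{minimize }\ \mathbf R(\psi(\mathbf x))\qquad\text{s.t. }\mathbf x\in\mathcal X.\tag{1}$$

One equipped with an ambiguity set $\mathcal Q$ of vectors of probabilities faces the set-robust problem

$$\text{minimize }\ \mathbf F_{\mathcal Q}(\mathbf x):=\{\mathbb E_{\mathbb Q}[\varphi(\mathbf x)]:\mathbb Q\in\mathcal Q\}\qquad\text{s.t. }\mathbf x\in\mathcal X,\tag{2}$$

where $\mathbb E_{\mathbb Q}[\mathbf L]=(\mathbb E_{\mathbb Q_i}[L_i])_{i\le d}$. In both problems, sets are compared by the upper set order, as in Ehrgott et al. (2014).

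Hitaj et al. (2025, Theorem 16) connect the two problems by proving that the *robust expectation*

$$\mathbf R_{\mathcal Q}(\mathbf X):=\operatorname{cl\,co}\{\mathbb E_{\mathbb Q}[-\mathbf X]:\mathbb Q\in\mathcal Q\}-\mathbb R^d_+\tag{3}$$

is a convex set-valued risk measure. For this class, the theory of (2) can be applied to (1). When $d=1$, every coherent risk measure has the form (3), provided finitely additive probabilities are admitted (Delbaen, 2002).

Our first aim is to find how far this connection extends, even approximately, when $d\ge2$. We use two errors, both relative to the range of each component and both trivially at most $1$. The error $\Delta(\mathbf R)$ is the distance from $\mathbf R$ to the class (3). The error $\kappa(\mathbf R)\le\Delta(\mathbf R)$ is the amount by which $\mathbf R$ must be enlarged to contain one fixed expectation. With $n=\dim L^\infty\ge2$, we prove the following, where the suprema run over all coherent $\mathbf R$.

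| | $\sup\kappa$ | $\sup\Delta$ |
|---|---|---|
| all $d,n$ | $\le(1-\frac1d)(1-\frac1n)$ | $\le1-\frac1d-\frac1n+\frac2{dn}$ |
| $n=\infty$ | $=1-\frac1d$ | $=1-\frac1d$ |
| $d=2$ or $n=2$ | $=(1-\frac1d)(1-\frac1n)$ | $=\frac12$ |

There is also a multiplicative form. Every coherent $\mathbf R$ admits a $\mathbb Q$ with $\frac1d\mathbb E_{\mathbb Q}[\mathbf L]\in\mathbf R(-\mathbf L)$ for all $\mathbf L\ge0$, and the factor $1/d$ is optimal for all $d,n\ge2$.

The upper bounds use product ambiguity sets, for which (3) reduces to the componentwise counterpart of Mastrogiacomo et al. (2025). In the last two rows of the table, therefore, the set approach does not improve on the worst-case accuracy of the componentwise one.

Our second aim is to compare the solutions of (1) and (2). We show that the same constant $1-1/d$ appears in a linear portfolio problem, even if $\mathcal Q$ may be chosen with full knowledge of that problem.

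The risk measures studied here are the positively homogeneous ones in Hitaj et al. (2025, Definition 15), with all $d$ instruments eligible. Their convexity inclusion is opposite to that of Hamel and Heyde (2010), whose upper-set risk measures we do not treat. Up to sign, the axioms are those of the normalised sublinear set-valued expectations of Molchanov and Mühlemann (2021), restricted to random translates of $-\mathbb R^d_+$.

The closest positive results concern risk measures whose values are translates of an orthant. These split into scalar ones (Cascos and Molchanov, 2007; Molchanov and Mühlemann, 2021; Ararat and Feinstein, 2024), so that $\Delta=0$ in the coherent case. More generally, the question concerns linear selections of sublinear set-valued maps, the fans of Ioffe (1981). Selection theorems of Zaslavskii type (see Rutsky, 2012) require the opposite inclusion. For the inclusion relevant here, Khovanskii and Novikov (2002) constructed a convex-concave subset of $\mathbb R^3$ containing no line. That example is qualitative and is not subject to the axioms of a risk measure. Tight approximations between classes of scalar risk measures are studied by Iancu et al. (2015). We know of no earlier determination of the constants above.

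The main work lies in the lower bounds. Each scalarization of $\mathbf R$ has its own ambiguity set, and we make this set vary with $T^{-1}\log w$, where $w$ is the weight vector and $T$ is large. Convexity in $w$ then fails by a term of order $T^{-1}$. We restore it with a bounded correction whose curvature is of order $T^{-1/2}$. The dependence on logarithms of coordinates is borrowed from Kalton and Peck (1979), and adding a convex control function is a standard device (Hartman, 1959).

Section 2 gives the definitions and the upper bounds. Subsection 3.1 contains the construction, Subsection 3.2 derives the sharp constants, and Subsection 3.3 treats the optimization problems. Section 4 presents a small explicit example.

## 2 Set-valued risk measures and robust expectations

### 2.1 Basic notions and definitions

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and $d\ge2$. We assume $n:=\dim L^\infty\ge2$, and read $1/n$ as $0$ if $n=\infty$. If $n<\infty$, let $\mathbb U$ give mass $1/n$ to each of the $n$ atoms. Otherwise let $\mathbb U=\mathbb P$.

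Let $\mathcal M$ be the set of finitely additive probabilities that vanish on $\mathbb P$-null sets. A *scenario* is an element of $\mathcal M^d$, and an *ambiguity set* is a nonempty set of scenarios.

Inequalities, the product $\odot$, and the operations $\exp$, $\log$, $\operatorname{ess\,sup}$, $\operatorname{ess\,inf}$ act on vectors componentwise. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1=\sum_i\mathbf e_i$, $[d]=\{1,\dots,d\}$, $W=(0,\infty)^d$, and

$$\operatorname{osc}\mathbf X:=\operatorname{ess\,sup}\mathbf X-\operatorname{ess\,inf}\mathbf X\in\mathbb R^d_+.$$

**Definition 1** *A coherent risk measure is a map $\mathbf R$ from $L^\infty_d$ to the nonempty closed convex sets $K\subseteq\mathbb R^d$ with $K=K-\mathbb R^d_+$, such that:*

- (N) $\mathbf R(0)=-\mathbb R^d_+$;
- (T) $\mathbf R(\mathbf X+c)=\mathbf R(\mathbf X)-c$ *for* $c\in\mathbb R^d$;
- (M) $\mathbf X\le\mathbf Y$ *implies* $\mathbf R(\mathbf Y)\subseteq\mathbf R(\mathbf X)$;
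- (CVX) $\mathbf R(\lambda\mathbf X+(1-\lambda)\mathbf Y)\subseteq\lambda\mathbf R(\mathbf X)+(1-\lambda)\mathbf R(\mathbf Y)$ *for* $\lambda\in(0,1)$;
- (PH) $\mathbf R(\lambda\mathbf X)=\lambda\mathbf R(\mathbf X)$ *for* $\lambda>0$.

We work with losses $\mathbf L=-\mathbf X$ and with the support function

$$h(w,\mathbf L):=\sup\{\langle w,z\rangle:z\in\mathbf R(-\mathbf L)\},\qquad w\in W.$$

**Lemma 2** *A function $h:W\times L^\infty_d\to\mathbb R$ is the support function of a coherent risk measure if and only if it is sublinear in each variable and*

$$h(w,\mathbf L)\le\langle w,\operatorname{ess\,sup}\mathbf L\rangle.\tag{4}$$

*In that case $h$ is nondecreasing in $\mathbf L$, and $h(w,\mathbf L+c)=h(w,\mathbf L)+\langle w,c\rangle$ for $c\in\mathbb R^d$.*

**Proof.** The nonempty closed convex lower sets that are bounded above form a class stable under sums and positive multiples. Within this class, inclusion is equivalent to the inequality of support functions on $W$, because a strictly separating vector $w\ge0$ can be perturbed into $W$. Axioms (N), (T) and (M) give

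$$\operatorname{ess\,inf}\mathbf L-\mathbb R^d_+\subseteq\mathbf R(-\mathbf L)\subseteq\operatorname{ess\,sup}\mathbf L-\mathbb R^d_+,\tag{5}$$

and necessity follows.

Conversely, sublinearity and (4) give $h(w,\mathbf L)\le h(w,\mathbf L')+\langle w,\operatorname{ess\,sup}(\mathbf L-\mathbf L')\rangle$. This implies the last two assertions. Put

$$\mathbf R(-\mathbf L)=\{z:\langle w,z\rangle\le h(w,\mathbf L)\text{ for all }w\in W\}.$$

Any subgradient $z$ of $h(\cdot,\mathbf L)$ at $w$ lies in this set and satisfies $\langle w,z\rangle=h(w,\mathbf L)$. So the set belongs to the above class and has support function $h(\cdot,\mathbf L)$. Each axiom now follows from the corresponding property of $h$. ■

**Definition 3** *For coherent risk measures $\mathbf R',\mathbf R$, let $\operatorname{exc}(\mathbf R',\mathbf R)$ be the least $\gamma\ge0$ such that*

$$\mathbf R'(\mathbf X)\subseteq\mathbf R(\mathbf X)+\gamma\operatorname{osc}\mathbf X\qquad\text{for all }\mathbf X\in L^\infty_d.$$

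*With infima over scenarios and over ambiguity sets, respectively, set*

$$\kappa(\mathbf R):=\inf_{\mathbb Q}\operatorname{exc}(\mathbf R_{\{\mathbb Q\}},\mathbf R),\qquad
\Delta(\mathbf R):=\inf_{\mathcal Q}\max\{\operatorname{exc}(\mathbf R_{\mathcal Q},\mathbf R),\operatorname{exc}(\mathbf R,\mathbf R_{\mathcal Q})\}.$$

By (5), $\kappa\le\Delta\le1$. Neither quantity depends on the units in which the $d$ components are expressed.

We use the following solution concepts from Ehrgott et al. (2014) and Hitaj et al. (2025).

**Definition 4** *A point $\bar{\mathbf x}\in\mathcal X$ is:*

- *a strict minimal solution of (1) if no other $\mathbf x\in\mathcal X$ satisfies $\mathbf R(\psi(\mathbf x))\subseteq\mathbf R(\psi(\bar{\mathbf x}))$;*
- *robust weakly efficient for (2) if no other $\mathbf x\in\mathcal X$ satisfies $\mathbf F_{\mathcal Q}(\mathbf x)\subseteq\mathbf F_{\mathcal Q}(\bar{\mathbf x})-\operatorname{int}\mathbb R^d_+$.*

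### 2.2 Approximation by objective-wise worst cases

**Theorem 5** *Let $d,n\ge2$ and let $\mathbf R$ be a coherent risk measure.*

- **(a)** *There is a scenario $\mathbb Q^*$ with $\frac1d\mathbb E_{\mathbb Q^*}[\mathbf L]\in\mathbf R(-\mathbf L)$ for all $\mathbf L\ge0$.*
- **(b)** $\kappa(\mathbf R)\le(1-\frac1d)(1-\frac1n)$.
- **(c)** $\Delta(\mathbf R)\le1-\frac1d-\frac1n+\frac2{dn}$, *and this accuracy is reached by a product set* $\mathcal Q_1\times\dots\times\mathcal Q_d$.

**Proof.** (a) Let $Z\in L^\infty$. By (5), every $z\in\mathbf R(-Z\mathbf e_i)$ has $z_l\le0$ for $l\ne i$. Hence $h(w,Z\mathbf e_i)$ is nonincreasing in each $w_l$ with $l\ne i$. The limit

$$p_i(Z):=\lim_{t\to\infty}h\big(\mathbf e_i+t(\mathbf 1-\mathbf e_i),Z\mathbf e_i\big)$$

therefore exists and lies between $\operatorname{ess\,inf}Z$ and $\operatorname{ess\,sup}Z$. It is sublinear, and $w_ip_i(Z)\le h(w,Z\mathbf e_i)$ for all $w\in W$. The Hahn–Banach theorem gives $\mathbb Q_i^*\in\mathcal M$ with $\mathbb E_{\mathbb Q^*_i}\le p_i$. For $\mathbf L\ge0$, monotonicity yields

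$$h(w,\mathbf L)\ge\max_ih(w,L_i\mathbf e_i)\ge\frac1d\sum_iw_i\mathbb E_{\mathbb Q^*_i}[L_i].$$

This proves (a).

For (b) and (c) we may assume $\operatorname{ess\,inf}\mathbf L=0$, by (T). Put $a=\operatorname{osc}\mathbf L$, so that $\frac1na\le\mathbb E_{\mathbb U}[\mathbf L]\le(1-\frac1n)a$.

(b) Take $\mathbb Q_i=\frac1d\mathbb Q^*_i+(1-\frac1d)\mathbb U$ and apply (a).

(c) Take $\mathcal Q_i=\frac1d\mathbb Q_i^*+\frac1d\mathcal M+(1-\frac2d)\mathbb U$. Then $\mathbf R_{\mathcal Q}(-\mathbf L)=z-\mathbb R^d_+$, where

$$z=\tfrac1d\mathbb E_{\mathbb Q^*}[\mathbf L]+\tfrac1da+(1-\tfrac2d)\mathbb E_{\mathbb U}[\mathbf L].$$

The asserted bound equals

$$\gamma:=\tfrac1d+(1-\tfrac2d)(1-\tfrac1n)=1-\tfrac1d-(1-\tfrac2d)\tfrac1n.$$

The first expression and (a) give $z\in\mathbf R(-\mathbf L)+\gamma a$. The second gives $a\le z+\gamma a$, and hence $\mathbf R(-\mathbf L)\subseteq\mathbf R_{\mathcal Q}(-\mathbf L)+\gamma a$ by (5). ■

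## 3 Sharpness and the link with robust set-optimization

### 3.1 Construction of the risk measures

Throughout this subsection we work under the following assumption.

**Assumption 6** *The space $\Omega$ has $n<\infty$ points, each of positive probability. Sets $A_1,\dots,A_m\subseteq\Omega$ are given, and any $d-1$ or fewer of them have a common point.*

For $s\in\mathbb R^d$, say that a pair $\{i,l\}$ of distinct indices has *colour* $j\in[m]$ if

$$|s_i-s_l-3j(i-l)|\le1.$$

A pair has at most one colour. For $S\subseteq[d]$, call $(\omega_i)_{i\in S}\in\Omega^S$ *admissible* if, whenever $\{i,l\}\subseteq S$ has colour $j$, at least one of $\omega_i,\omega_l$ lies in $A_j$. Define

$$\rho_S(s,\mathbf Y):=\max\Big\{\sum_{i\in S}Y_i(\omega_i):(\omega_i)_{i\in S}\text{ admissible}\Big\},\qquad\rho_\emptyset:=0.$$

Restrictions of admissible tuples are admissible. Every admissible tuple also extends to a new index $i$: at most $d-1$ colours occur at $i$, and we can choose $\omega_i$ in all the corresponding sets. Therefore

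$$\min Y_i\le\rho_{S\cup\{i\}}-\rho_S\le\max Y_i\qquad(i\notin S).\tag{6}$$

If no coloured pair joins two disjoint sets $S'$ and $S''$, then

$$\rho_{S'\cup S''}=\rho_{S'}+\rho_{S''}.\tag{7}$$

Each $\rho_S$ is sublinear in $\mathbf Y$, Borel in $s$, and unchanged when a multiple of $\mathbf 1$ is added to $s$.

Put $G_S:=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\rho_J$. Möbius inversion gives $\rho_{[d]}=\sum_{S\subseteq[d]}G_S$. The terms $G_\emptyset=0$ and $G_{\{i\}}=\max Y_i$ do not depend on $s$. Let $D:=3md^2$.

**Lemma 7** *If $|S|\ge2$, then $|G_S(s,\mathbf Y)|\le2^d\min_{i\in S}\operatorname{osc}Y_i$. Moreover, $G_S(s,\mathbf Y)=0$ if $|s_i-s_l|>D-1$ for some $i,l\in S$.*

**Proof.** Fix $i\in S$. Since $S\setminus\{i\}\neq\emptyset$, the signs in the following sum add up to zero, so

$$G_S=\sum_{J\subseteq S\setminus\{i\}}(-1)^{|S\setminus J|-1}\big(\rho_{J\cup\{i\}}-\rho_J-\min Y_i\big).$$

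The first claim follows from (6).

If the graph of coloured pairs on $S$ is connected, then $|s_i-s_l|\le(d-1)(3m(d-1)+1)\le D-1$ for all $i,l\in S$. Otherwise, split $S$ into nonempty sets $S',S''$ joined by no coloured pair. By (7), $\rho_J=\rho_{J\cap S'}+\rho_{J\cap S''}$ for all $J\subseteq S$. The alternating sum of each of these two terms vanishes. ■

Fix $\eta\in(0,\frac12)$. Choose smooth, compactly supported probability densities $\alpha,\beta$ on $\mathbb R^d$ such that:

- $\alpha$ is supported in $[-\frac12,\frac12]^d$;
- for every $i$, $\int e^{\zeta_i}\beta(\zeta)\,d\zeta=1$, and $e^{\zeta_i}\le1+\eta$ on the support of $\beta$.

For $T\ge2$ define

$$f(w,\mathbf L):=\iint\rho_{[d]}\big(T^{-1}\log w+\xi,\ e^{\zeta}\odot w\odot\mathbf L\big)\,\alpha(\xi)\beta(\zeta)\,d\xi\,d\zeta.$$

This function is sublinear in $\mathbf L$, is positively homogeneous in $w$, and satisfies (4). It need not be convex in $w$.

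To measure the defect, write for $u\in\mathbb R^d$

$$\partial_u^2F(w):=\frac{d^2}{d\tau^2}F(w+\tau\,u\odot w)\Big|_{\tau=0}.$$

A smooth $F$ is convex on $W$ exactly when all these derivatives are nonnegative. Put

$$y_i:=w_i\big(\max L_i-\mathbb E_{\mathbb U}[L_i]\big)\ge\frac{w_i\operatorname{osc}L_i}{n}.$$

Call a pair $\{i,l\}$ *near* if $|\log(w_i/w_l)|\le DT$, and set

$$\Gamma:=\sum_{\{i,l\}\text{ near}}\min\{y_i,y_l\}\,(u_i-u_l)^2.$$

**Lemma 8** *The function $f$ is smooth in $w$, and $\partial^2_uf\ge-C\,\Gamma/T$, where $C$ does not depend on $T,w,\mathbf L,u$.*

**Proof.** Fix $\mathbf L$. For $s,r\in\mathbb R^d$ put

$$H^S(s,r):=\iint G_S\big(s+\xi,\ e^{r+\zeta}\odot\mathbf L\big)\,\alpha(\xi)\beta(\zeta)\,d\xi\,d\zeta,\qquad H:=\sum_SH^S.$$

These convolutions are smooth, and $f(w,\mathbf L)=H(T^{-1}\log w,\log w)$. At $\tau=0$, the curve $\ell(\tau)=\log(w+\tau u\odot w)$ has first derivative $u$ and second derivative $-u\odot u$. With subscripts denoting derivatives, the chain rule gives

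$$\partial_u^2f=\big(H_{rr}[u,u]-H_r[u\odot u]\big)+\sum_{|S|\ge2}B^S(u),$$

where

$$B^S(u):=\frac1{T^2}H^S_{ss}[u,u]+\frac2TH^S_{sr}[u,u]-\frac1TH^S_s[u\odot u].$$

The term in parentheses is the second derivative of $\tau\mapsto H(s,\ell(\tau))$ with $s$ held fixed. It is nonnegative, because $e^{\ell(\tau)}$ is affine in $\tau$ and $\rho_{[d]}$ is convex in $\mathbf Y$.

Now let $|S|\ge2$. For real $t,t'$ we have $H^S(s+t\mathbf 1,r+t'\mathbf 1)=e^{t'}H^S(s,r)$. Thus $H^S_s[\mathbf 1]$ vanishes identically, and $H^S_{sr}[u,\mathbf 1]=H^S_s[u]$. Consequently

$$B^S(u+t\mathbf 1)=B^S(u)+\frac{2t}TH^S_s[u]-\frac{2t}TH^S_s[u]=B^S(u).$$

We may therefore assume that $u$ vanishes at one index of $S$. Note also that $H^S$ involves only the coordinates in $S$.

Differentiating the kernels and applying Lemma 7 bounds every first and second partial derivative of $H^S$ by $C'\min_{i\in S}e^{r_i}\operatorname{osc}L_i$. Here $C'$ depends only on $d,\alpha,\beta$. These derivatives vanish if $|s_i-s_l|>D$ for some $i,l\in S$. Hence $B^S(u)=0$ unless all pairs in $S$ are near, and in that case

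$$|B^S(u)|\le\frac{4d^2nC'}T\,\min_{i\in S}y_i\ \max_{i,l\in S}(u_i-u_l)^2\le\frac{4d^2nC'}T\,\Gamma.$$

Summing over $S$ completes the proof. ■

We now introduce the correction. With $\theta(t):=1/(1+e^t)$ and a sum over ordered pairs, let

$$g(w,\mathbf L):=\langle w,\mathbb E_{\mathbb U}[\mathbf L]\rangle+\frac1{3d}\sum_{i\ne l}\left(\sqrt{y_i^2+y_l^2}+y_i\,\theta\Big(\frac1T\log\frac{w_l}{w_i}\Big)\right).$$

**Lemma 9** *The function $g$ is sublinear in $\mathbf L$, is smooth and positively homogeneous in $w$, and satisfies (4). Moreover $\partial_u^2g\ge c\,\Gamma/\sqrt T$, where $c>0$ depends only on $d$ and $m$.*

**Proof.** Each $y_i$ is nonnegative and sublinear in $\mathbf L$, so $g$ is sublinear in $\mathbf L$. Each summand is at most $2y_i+y_l$, so

$$g\le\langle w,\mathbb E_{\mathbb U}[\mathbf L]\rangle+\sum_iy_i=\langle w,\max\mathbf L\rangle.$$

Homogeneity is clear. A pair with $y_i=y_l=0$ contributes zero for all $w$. For every other pair the summand is smooth, and with $t=T^{-1}\log(w_l/w_i)$ we compute

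$$\partial_u^2\sqrt{y_i^2+y_l^2}=\frac{y_i^2y_l^2\,(u_i-u_l)^2}{(y_i^2+y_l^2)^{3/2}},\qquad
\partial_u^2\big(y_i\theta(t)\big)=y_i\Big(\frac{\theta''(t)}{T^2}-\frac{\theta'(t)}T\Big)(u_i-u_l)^2.$$

Since $|\theta''|\le-\theta'$ and $T\ge2$, we have $\theta''/T^2-\theta'/T\ge|\theta'|/(2T)$. In particular, all these second derivatives are nonnegative.

For a near pair, $|\theta'(t)|\ge c_0:=|\theta'(D)|$. Suppose that $y_i\le y_l$. The ordered pairs $(i,l)$ and $(l,i)$ together contribute at least $(u_i-u_l)^2$ times

$$\frac{y_i^2}{2y_l}+\frac{c_0\,y_l}{2T}\ \ge\ \sqrt{\frac{c_0}T}\;y_i,$$

by the inequality of arithmetic and geometric means. Thus $c=\sqrt{c_0}/(3d)$ works. ■

**Proposition 10** *Under Assumption 6, let $\omega_0\in\Omega$ and $\varepsilon\in(0,1)$. There are a coherent risk measure with support function $h$, pairwise nonproportional vectors $w^1,\dots,w^m\in W$, and vectors $v^1,\dots,v^d\in W$ such that, for all $j\in[m]$ and $i\in[d]$,*

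$$h(w^j,\mathbf L^j)\le1+\varepsilon,\qquad\text{where }\mathbf L^j:=\big(1_{\Omega\setminus A_j}/w^j_l\big)_{l\le d},\tag{8}$$

$$h\big(v^i,1_{\Omega\setminus\{\omega_0\}}\mathbf e_i\big)\le\varepsilon\,v^i_i.\tag{9}$$

**Proof.** Take $\eta=\varepsilon/(2d+1)$, and then $T\ge2$ so large that $\eta c/\sqrt T\ge C/T$. By Lemmas 8 and 9, $(1-2\eta)f+\eta g$ is convex in $w$. Put

$$\delta:=\eta e^{-DT},\qquad\mu_i(w):=\min\Big\{w_i,\ \delta\min_{l\ne i}w_l\Big\},$$

and define

$$h:=(1-2\eta)\Big(f-\sum_i\mu_i(w)\big(\max L_i-L_i(\omega_0)\big)\Big)+\eta\,g+\eta\,\langle w,\max\mathbf L\rangle.$$

Each $\mu_i$ is nonnegative, concave and positively homogeneous. Hence $h$ is sublinear in $w$ and satisfies (4).

To prove sublinearity in $\mathbf L$, fix $w$. We must absorb the terms $-(1-2\eta)\mu_i\max L_i$.

- If $w_i\ge e^{-DT}\min_{l\ne i}w_l$, then $\mu_i\le\eta w_i$. The term $\eta w_i\max L_i$ absorbs the negative one.
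- The opposite inequality holds for at most one index $i$. For this index, no pair containing $i$ is coloured at any point $T^{-1}\log w+\xi$ with $\xi$ in the support of $\alpha$. By (7), $f-w_i\max L_i$ is sublinear in $\mathbf L$. This suffices because $\mu_i\le w_i$.

By Lemma 2, $h$ defines a coherent risk measure.

Set $w^j_i=e^{3ijT}$. At every point $T^{-1}\log w^j+\xi$ with $\xi$ in the support of $\alpha$, all pairs have colour $j$. An admissible tuple then has at most one entry outside $A_j$, so $f(w^j,\mathbf L^j)\le1+\eta$. Applying (4) to $g$ gives $h(w^j,\mathbf L^j)\le1+\eta+2d\eta$, which is (8).

Finally, set $v^i_i=\delta$ and $v^i_l=1$ for $l\ne i$, so that $\mu_i(v^i)=v^i_i$. For the loss in (9), the term multiplied by $1-2\eta$ is nonpositive. The other two terms add up to at most $2\eta v^i_i$. ■

### 3.2 The worst-case errors

**Theorem 11** *Let $d,n\ge2$, and take suprema over all coherent risk measures on $L^\infty_d$.*

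- **(a)** *If $n=\infty$, then $\sup\kappa=\sup\Delta=1-\frac1d$.*
- **(b)** *If $d=2$ or $n=2$, then $\sup\kappa=(1-\frac1d)(1-\frac1n)$ and $\sup\Delta=\frac12$.*
- **(c)** *For all $d,n\ge2$, the factor $\frac1d$ in Theorem 5(a) cannot be increased.*

**Proof.** The upper bounds are contained in Theorem 5.

An example on a finite space with $n'\le n$ points can be transferred to $\Omega$. Choose a partition of $\Omega$ into $n'$ events of positive probability, and compose $h$ with the conditional expectation given this partition. Lemma 2 still applies, and every scenario restricts to a scenario on the partition. Testing on losses that are constant on its cells preserves the lower bounds below.

Let $\mathbf R$ come from Proposition 10, and suppose that $\operatorname{exc}(\mathbf R_{\{\mathbb Q\}},\mathbf R)\le\gamma$. This means that

$$\langle w,\mathbb E_{\mathbb Q}[\mathbf L]\rangle\le h(w,\mathbf L)+\gamma\langle w,\operatorname{osc}\mathbf L\rangle\qquad\text{for all }w,\mathbf L.\tag{10}$$

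With $\bar{\mathbb Q}=\frac1d\sum_i\mathbb Q_i$, inequalities (8) and (9) give

$$\bar{\mathbb Q}(A_j)\ge1-\frac{1+\varepsilon}d-\gamma\quad(j\in[m]),\qquad\bar{\mathbb Q}(\Omega\setminus\{\omega_0\})\le\varepsilon+\gamma.\tag{11}$$

(a) For $m\ge d$, use the finite space and sets

$$\Omega_m:=\{\omega\subseteq[m]:|\omega|=d-1\},\qquad A_j:=\{\omega\in\Omega_m:j\in\omega\}.\tag{12}$$

Assumption 6 holds. Each point lies in exactly $d-1$ of the sets, so $\sum_j\bar{\mathbb Q}(A_j)=d-1$. By (11),

$$\gamma\ge1-\frac{1+\varepsilon}d-\frac{d-1}m.$$

Let $\varepsilon\to0$ and $m\to\infty$, and recall that $\kappa\le\Delta$.

(b) By (a) we may assume $n<\infty$. Let the sets $A_j$ be the $n-1$ singletons other than $\{\omega_0\}$. Assumption 6 holds, since either $d-1=1$ or there is only one set. Summing in (11) gives

$$(n-1)\Big(1-\frac{1+\varepsilon}d-\gamma\Big)\le\varepsilon+\gamma.$$

Hence $\gamma\ge(1-\frac1d)(1-\frac1n)-\varepsilon$.

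For $\Delta$, fix $\pi\in\mathcal M$. By Lemma 2,

$$h(w,\mathbf L)=\langle w,\mathbb E_\pi[\mathbf L]\rangle+(w_1-w_2)^+\big(\operatorname{ess\,sup}L_1-\mathbb E_\pi[L_1]\big)\tag{13}$$

defines a coherent risk measure. Let $0<\mathbb P(B)<1$ and $\mathbf L=1_B\mathbf e_1$. The support function of $\mathbf R_{\mathcal Q}(-\mathbf L)$ is $qw_1$, where $q=\sup_{\mathbb Q\in\mathcal Q}\mathbb Q_1(B)$. Suppose that both excesses are at most $\gamma$. Letting $w\to\mathbf e_1$ gives $1\le q+\gamma$, while $w=\mathbf 1$ gives $q\le\pi(B)+\gamma$. Thus

$$\Delta\ge\tfrac12\big(1-\pi(B)\big).\tag{14}$$

Choose $\pi$ with $\pi(B)=0$.

(c) Use the risk measure from Proposition 10 on two states, with $A_1=\Omega\setminus\{\omega_0\}$. Suppose that $\lambda\mathbb E_{\mathbb Q}[\mathbf L]\in\mathbf R(-\mathbf L)$ for all $\mathbf L\ge0$. By (8) and (9),

$$\lambda\sum_i\mathbb Q_i(\{\omega_0\})\le1+\varepsilon,\qquad\lambda\,\mathbb Q_i(\Omega\setminus\{\omega_0\})\le\varepsilon\quad(i\in[d]).$$

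Adding these inequalities gives $\lambda d\le1+(d+1)\varepsilon$, and $\varepsilon$ is arbitrary. ■

Law invariance removes the dependence on $d$.

**Proposition 12** *Let $\mathbb P$ be atomless. Every law-invariant coherent risk measure has $\kappa=0$, and the supremum of $\Delta$ over these risk measures is $\frac12$.*

**Proof.** We use a standard averaging argument. A simple random vector $\mathbf L$ has the law of $F(V)$, where $V$ is uniform on $[0,1)$ and $F$ is a $1$-periodic step function. Each $F(V+k/N)$ has the same law, and the average of these vectors over $k\in[N]$ converges uniformly to $\mathbb E_{\mathbb P}[\mathbf L]$ as $N\to\infty$. Since $h(w,\cdot)$ is convex and Lipschitz, $h(w,\mathbf L)\ge\langle w,\mathbb E_{\mathbb P}[\mathbf L]\rangle$. By density this holds for all $\mathbf L$, so $\kappa=0$.

The argument of Theorem 5(c), with $\mathcal Q_i=\frac12\mathbb P+\frac12\mathcal M$, now gives $\Delta\le\frac12$. For sharpness, take $\pi=\mathbb P$ in (13) and let $\mathbb P(B)\to0$ in (14). ■

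### 3.3 Risk minimization versus robust set-optimization

Theorem 11 compares risk measures on all positions. The same gap separates the solutions of (1) and (2) in a fixed problem.

**Theorem 13** *Let $d\ge2$, $m\ge d$ and $\varepsilon\in(0,\frac12)$. Let $\mathcal X\subseteq\mathbb R^{2m}$ be the unit simplex, with vertices $\mathbf x^1,\dots,\mathbf x^m,\hat{\mathbf x}^1,\dots,\hat{\mathbf x}^m$. There are a finite probability space, a coherent risk measure $\mathbf R$ and a linear map $\psi:\mathbb R^{2m}\to L^\infty_d$ with the following properties.*

- **(a)** *Every $\mathbf x^j$ is a strict minimal solution of (1).*
- **(b)** *For every ambiguity set $\mathcal Q$, all but at most $3d^2/\varepsilon$ indices $j$ satisfy*
$$\mathbf F_{\mathcal Q}(\hat{\mathbf x}^j)+\Big(1-\frac1d-\varepsilon\Big)\operatorname{osc}\psi(\mathbf x^j)\subseteq\mathbf F_{\mathcal Q}(\mathbf x^j)-\mathbb R^d_+.$$
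*For these indices, $\mathbf x^j$ is not robust weakly efficient for (2).*

**Proof.** Apply Proposition 10 to (12). Put

$$a^j:=\operatorname{osc}\mathbf L^j=(1/w^j_i)_{i\le d},\qquad b:=\frac1d+\frac{2\varepsilon}3,\qquad c^j:=-M\frac{w^j}{\|w^j\|_2}.$$

The vectors $w^j$ are pairwise nonproportional. By the Cauchy–Schwarz inequality, we can choose $M$ so large that $\langle w^j,c^k-c^j\rangle\ge2$ for all $k\ne j$. Define $\varphi=-\psi$ by linearity from

$$\varphi(\mathbf x^j)=\mathbf L^j+c^j,\qquad\varphi(\hat{\mathbf x}^j)=b\,a^j+c^j.$$

(a) Let $\mathbf x=\sum_k(\lambda_k\mathbf x^k+\hat\lambda_k\hat{\mathbf x}^k)\in\mathcal X$. All $\mathbf L^k$ and $a^k$ are nonnegative, so Lemma 2 gives

$$h(w^j,\varphi(\mathbf x))-\langle w^j,c^j\rangle\ge\lambda_jh(w^j,\mathbf L^j)+\hat\lambda_j\,bd+2\sum_{k\ne j}(\lambda_k+\hat\lambda_k).$$

By (8), $h(w^j,\mathbf L^j)\le1+\varepsilon<\min\{bd,2\}$. Hence $h(w^j,\varphi(\mathbf x))>h(w^j,\varphi(\mathbf x^j))$ whenever $\mathbf x\ne\mathbf x^j$. This excludes $\mathbf R(\psi(\mathbf x))\subseteq\mathbf R(\psi(\mathbf x^j))$.

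(b) Pick any $\mathbb Q\in\mathcal Q$. Since $\sum_j\sum_i\mathbb Q_i(A_j)=d(d-1)$, at most $3d^2/\varepsilon$ indices $j$ have $\max_i\mathbb Q_i(A_j)>\varepsilon/3$. For every other index,

$$\mathbb E_{\mathbb Q}[\varphi(\mathbf x^j)]\ge\Big(1-\frac\varepsilon3\Big)a^j+c^j=\varphi(\hat{\mathbf x}^j)+\Big(1-\frac1d-\varepsilon\Big)a^j.$$

The loss $\varphi(\hat{\mathbf x}^j)$ is deterministic, so the inclusion follows. The last assertion holds because $(1-\frac1d-\varepsilon)a^j\in\operatorname{int}\mathbb R^d_+$. ■

Taking $\varepsilon=\frac14$, at most $12d^2$ of the points $\mathbf x^j$ are robust weakly efficient for a given $\mathcal Q$, however large $m$ is.

**Remark 14** Two questions remain open here. First, we have not found the exact additive constants when $d\ge3$ and $3\le n<\infty$. The proof of Theorem 11(a) gives the lower bound $1-\frac1d-\frac{d-1}m$ whenever $m\ge d$ and $\binom m{d-1}\le n$. Second, the components of $\mathbf L^j$ have very different sizes. The sharp lower bounds therefore concern errors relative to each component, and they do not determine the worst case in one common norm.

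## 4 An illustrative example

Take two assets and two states $\omega_1,\omega_2$, as in the example of Hitaj et al. (2025). Theorem 11 gives $\sup\kappa=\frac14$ in this setting. A third of that value is already reached by a polyhedral risk measure with small integer normals.

Let $\pi=(\frac13,\frac23)$ and $\ell_i=L_i(\omega_1)-L_i(\omega_2)$. Define

$$h(w,\mathbf L)=\langle w,\mathbb E_\pi[\mathbf L]\rangle+\tfrac13k(w,\ell),$$

where $k$ is linear in $w$ between consecutive rays of the following table.

| $w$ | $(1,0)$ | $(2,1)$ | $(1,1)$ | $(1,2)$ | $(0,1)$ |
|---|---|---|---|---|---|
| $k(w,\ell)$ | $\max\{2\ell_1,-\ell_1\}$ | $3\ell_1^+$ | $\max\{\ell_1,\ell_2\}$ | $3\ell_2^+$ | $\max\{2\ell_2,-\ell_2\}$ |

This function is sublinear in $\mathbf L$. Convexity in $w$ needs to be checked only across the three inner rays, where it amounts to the valid inequalities

$$3\ell_i^+\le\max\{2\ell_i,-\ell_i\}+\max\{\ell_1,\ell_2\}\quad(i=1,2),\qquad\max\{\ell_1,\ell_2\}\le\ell_1^++\ell_2^+.$$

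Since $h(\mathbf e_i,\mathbf L)=\max L_i$, sublinearity in $w$ gives (4). So $h$ defines a coherent risk measure $\mathbf R$.

Suppose that (10) holds for a scenario $\mathbb Q$, and put $q_i=\mathbb Q_i(\{\omega_1\})$. We test it on three pairs:

- $w=(1,2)$, $\ell=(1,0)$ gives $q_1\le\frac13+\gamma$;
- $w=(2,1)$, $\ell=(0,1)$ gives $q_2\le\frac13+\gamma$;
- $w=(1,1)$, $\ell=(-1,-1)$ gives $q_1+q_2\ge1-2\gamma$.

Together these give $\kappa(\mathbf R)\ge\frac1{12}$.
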